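# Continuous Time Constrained Linear Quadratic Regulator – Exact Smoothness of the Value Function

Claude

*Autonomous unpublished manuscript*

***Abstract*— Second derivatives of the value function of the continuous time, infinite horizon linear quadratic regulator with input constraints are examined. The plant is controllable and observable, and the origin is interior to the input set. The value function is shown to be $C^2$ when this set is an ellipsoid and, for generic plants, when it is a polyhedron. For a single input in a bounded interval, the best local Hölder exponent of the Hessian is exactly $1/m$, where $m$ is the highest order of tangency of optimal trajectories with the saturation limits. Tangencies are unavoidable: $\nu\le m\le2\nu$, where $\nu$ is the observability rank of the unconstrained optimal gain. On an open class of problems containing all plants of full relative degree, $m$ is the state dimension. The single input problems with a piecewise quadratic gradient are identified.**

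## I. INTRODUCTION

In discrete time, the linear quadratic regulator with polyhedral constraints has a piecewise quadratic value function, whose Hessian jumps between regions; see Bemporad, Morari, Dua, and Pistikopoulos [1]. For the continuous time regulator with input constraints ($\mathcal{CLQR}$), Goebel and Subbotin [7] showed that the value function $V$ has a locally Lipschitz gradient, which can be propagated backwards through the Hamiltonian system. In a scalar example they found $\nabla V$ to be piecewise quadratic, and left open whether this persists in higher dimensions.

That example has another feature: the pieces of $\nabla V$ meet with equal slopes. This prompts the question studied here. *How smooth, exactly, is $V$?*

We answer it for a single input in a bounded interval. The function $V$ is always $C^2$, and the best local Hölder exponent of $\nabla^2V$ is $1/m$, where $m$ is the highest order of tangency with a saturation limit (Theorems 3.2 and 3.6). The central result, Theorem 3.4, says that high order tangencies cannot be avoided. If $F$ is the unconstrained optimal gain and $\nu$ is the observability rank of $(F,A)$, then $\nu\le m\le2\nu$. Consequently, $\nabla V$ is piecewise quadratic only in the degenerate case $FA=0$. For an open class of problems with $n$ states, containing all plants of relative degree $n$ and both numerical examples of [7], the exponent is exactly $1/n$. In that class, for $n\ge2$, the third derivatives of $V$ are locally in $L^s$ exactly when $s<2$.

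Lipschitz continuity of gradients and feedbacks for finite horizon constrained problems was shown by Goebel [6] and by Dontchev, Krastanov, and Veliov [5]. Weng, Chitour, and Mason [15] obtain Hölder gradients for nonquadratic costs. Local $C^2$ regularity was studied by Cannarsa, Frankowska, and Scarinci [2], under smoothness assumptions on the Hamiltonian that fail for $\mathcal{CLQR}$. Critical regions of finite horizon problems are studied by Lamakani and Pistikopoulos [9].

The closest results come from sensitivity analysis. Malanowski [10] gives Bouligand differentiability of solutions. Maurer and Pesch [12] and Malanowski and Maurer [11] give differentiability, using a Riccati equation, when junctions with the constraints are nontangential. Theorem 3.4 shows that this hypothesis fails at some initial state of every bounded single input problem with $\nu\ge2$. We know of no earlier determination of the exact smoothness of $V$.

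Several tools are borrowed. Differentiating a flow along trajectories that spend zero time on the nonsmooth set is standard; see Khan and Barton [8] for a general theory. Fractional powers at tangencies are familiar from grazing bifurcations; see di Bernardo, Budd, and Champneys [4]. Lemma 3.5 combines Pólya's factorization of differential operators with a sublevel set estimate of van der Corput type, as in Carbery, Christ, and Wright [3].

Section V shows that $m$ can exceed $n$, and that with two inputs $V$ need not be $C^2$. We do not determine whether $m=\nu$ for almost all data, or whether the bound $2\nu$ is attained.

## II. PRELIMINARIES

Subscripts $t$ denote time dependence. The problem $\mathcal{CLQR}$ is to minimize
$$\frac12\int_0^\infty y_t^TQy_t+u_t^TRu_t\,dt \tag{1}$$
subject to
$$\dot x_t=Ax_t+Bu_t,\quad y_t=Cx_t,\quad u_t\in U,\quad x_0=x\in\mathbb R^n. \tag{2}$$

**Assumption 2.1:** (standing assumption) *$Q$ and $R$ are symmetric and positive definite, $(A,B)$ is controllable, $(C,A)$ is observable, and $U$ is closed and convex with $0\in\operatorname{int}U$.*

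Let $V(x)$ be the optimal value and $D=\operatorname{dom}V$. The value function of the dual problem of [7] is $W(p)=\sup_x\{-p^Tx-V(x)\}$. Put $M=C^TQC$ and
$$\rho(q)=\sup_{u\in U}\{q^Tu-\tfrac12u^TRu\}.$$
Then $\nabla\rho(q)$ is the projection of $R^{-1}q$ onto $U$ in the norm given by $R$. It is Lipschitz, and $0\le\nabla^2\rho\le R^{-1}$ wherever the Hessian exists. The Hamiltonian system for $z=(x,p)$ is
$$\dot x=Ax+B\nabla\rho(q),\qquad \dot p=Mx-A^Tp,\qquad q=B^Tp. \tag{3}$$

We use the following from [7], Theorems 3.1 and 3.9 and Corollaries 3.4 and 3.5.

**Theorem 2.2:** (first order theory) *The set $D$ is open. The functions $V$ and $W$ are convex, with locally Lipschitz gradients on $D$ and $\mathbb R^n$, respectively. The following are equivalent:*

(a) *$p=-\nabla V(x)$;*

(b) *$x=-\nabla W(p)$;*

(c) *the solution of (3) from $(x,p)$ tends to $0$.*

*In that case, $u_t=\nabla\rho(q_t)$ is the optimal control.*

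Thus the graph $\Gamma$ of $-\nabla V$ is invariant under the flow $\varphi_t$ of (3), in both time directions. Given $x\in D$, we write $z_t,x_t,p_t,q_t$ for the solution from $(x,-\nabla V(x))$, adding the argument $x$ when needed.

The origin is the only equilibrium of (3). Indeed, at an equilibrium, $0=\frac d{dt}x^Tp=x^TMx+q^T\nabla\rho(q)$. This gives $Cx=0$ and $B^Tp=0$, then $Ax=0$ and $A^Tp=0$, and so $z=0$.

Let $P>0$ solve $A^TP+PA+M=PBR^{-1}B^TP$, and put
$$F=-R^{-1}B^TP,\qquad H=\begin{bmatrix}A&BR^{-1}B^T\\ M&-A^T\end{bmatrix}.$$
The matrix $H$ has no eigenvalues on the imaginary axis, and its stable subspace is $\{p=-Px\}$. On a small open ellipsoid $N$ about $0$, invariant under $\dot x=(A+BF)x$, we have $Fx\in\operatorname{int}U$ and $V(x)=\frac12x^TPx$. For each compact $K\subset D$ there is a time $T$ such that $x_t\in N$ for all $x\in K$ and $t\ge T$.

For sets, $|\cdot|$ is Lebesgue measure. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of the initial state in the compact set considered and of the small parameters.

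## III. MAIN RESULTS

The function $\rho$ is in general not $C^2$, but only the time that $q_t$ spends at its singularities matters.

**Lemma 3.1:** (no sliding) *Suppose that either*

(a) *$U$ is an ellipsoid, not necessarily centered at $0$, for example a bounded interval; or*

(b) *$U$ is polyhedral, and $(A,B,C)$ lies outside a certain proper algebraic set depending on $U,Q,R$.*

*Then, along every solution of (3), $\rho$ is $C^2$ near $q_t$ for almost all $t$.*

*Proof.* We use repeatedly that a $C^1$ function vanishing on a set $E\subset\mathbb R$ has zero derivative almost everywhere on $E$.

(a) The function $\rho$ is smooth off $R\,\partial U$, which is the zero set of a polynomial $f$. Suppose that $E=\{t:f(q_t)=0\}$ has positive measure. On $E$ we have $\dot z_t=Hz_t$. By induction, all Lie derivatives of $f(B^Tp)$ along the field $Hz$ vanish at $z_t$ for almost all $t\in E$. By analyticity, some solution of $\dot z=Hz$ has $B^Tp\in R\,\partial U$ at all real times. But an exponential polynomial that is bounded on $\mathbb R$ and has no exponents on the imaginary axis is zero, while $0\notin R\,\partial U$.

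(b) Now $\nabla\rho$ is a continuous selection of finitely many affine maps $G_iq+g_i$, and it is locally affine off finitely many hyperplanes $c_j^Tq=\gamma_j$. Let $H_i$ be $H$ with $G_i$ in place of $R^{-1}$. Exclude the data for which, for some $i,j$, the system $\dot z=H_iz$ with output $c_j^TB^Tp$ is unobservable.

For each $i,j$ this defines an algebraic set. To see that it is proper, take a chain of $n$ integrators with input vector $b$, let $C$ measure the first state, and let $B=bc_j^T/|c_j|^2$. Zero output then forces $B^Tp\equiv0$, hence $p\equiv0$ and $x\equiv0$.

Suppose that $c_j^Tq_t=\gamma_j$ and $\nabla\rho(q_t)=G_iq_t+g_i$ on a set of positive measure. The same induction shows that, for some $t$, the output vanishes on $H_i^l\dot z_t$ for all $l\ge0$. Thus $\dot z_t=0$, and the solution is identically zero. Near $0$, $\rho$ is quadratic. ∎

**Theorem 3.2:** (second derivatives) *In either case of Lemma 3.1, $V$ is $C^2$ on $D$ and $W$ is $C^2$ on $\mathbb R^n$. The Hessian $S=\nabla^2V$ satisfies $S\ge P$ and $\nabla^2W(-\nabla V(x))=S(x)^{-1}$. With $S_t=S(x_t)$ and $G_t=\nabla^2\rho(q_t)$,*
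$$-\dot S_t=A^TS_t+S_tA+M-S_tBG_tB^TS_t\quad\text{for almost all }t. \tag{4}$$

*Proof.* Consider solutions of (3) from $z$ and $z'$ on a bounded time interval. The quotient
$$\frac{\nabla\rho(q'_t)-\nabla\rho(q_t)-G_t(q'_t-q_t)}{|z'-z|}$$
is bounded. By Lemma 3.1, it tends to $0$ for almost all $t$ as $z'\to z$, and also $G'_t\to G_t$ for almost all $t$. Dominated convergence and Gronwall's inequality show that the flow is $C^1$, with derivative given by the linearized system.

Let $\pi(y)$ be the $x$-component of $\varphi_{-T}(y,-Py)$, for $y\in N$. The map $\pi$ is $C^1$ and has the locally Lipschitz inverse $x\mapsto x_T$, so it is a $C^1$ diffeomorphism onto its image. The $p$-component is $-\nabla V(\pi(y))$. As $T$ grows the images cover $D$, and so $\nabla V$ is $C^1$. Its inverse is locally Lipschitz, which gives the claims about $W$.

The matrices $X_t=\partial x_t/\partial x$ and $-S_tX_t=\partial p_t/\partial x$ solve the linearized system, and $X_t$ is invertible. This gives (4).

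Now let $S_t,S'_t$ solve (4) with coefficients $G_t,G'_t$. Define $\Psi_t$ by $\dot\Psi=(A-\frac12BG'B^T(S+S'))\Psi$ and $\Psi_0=I$. Differentiating $\Psi^T(S'-S)\Psi$ yields
$$S'_0-S_0=\Psi_\tau^T(S'_\tau-S_\tau)\Psi_\tau+\int_0^\tau\Psi_t^TS_tB(G_t-G'_t)B^TS_t\Psi_t\,dt. \tag{5}$$
Taking $S_t\equiv P$, $G_t\equiv R^{-1}$, and $\tau=T$ shows that $\nabla^2V\ge P$. ∎

**For the rest of this section and in Section IV, $B=b$ is a single column and $U=[u_-,u_+]$ is bounded.** Dividing the cost by $R$, we take $R=1$. Then $\nabla\rho$ is the saturation function $\sigma$ of $U$, and $G_t$ is the indicator of $u_-<q_t<u_+$.

Put $g=(b,0)$, $\ell_0(z)=b^Tp$, $\ell_j=\ell_0H^j$, and $H_0=H-g\ell_0$. System (3) becomes
$$\dot z=Hz+(\sigma(q)-q)g=H_0z+\sigma(q)g. \tag{6}$$
Since $\ell_0g=0$, we have $\dot q=\ell_1(z)$. For every $j$, the functionals $\ell_0,\dots,\ell_j$ span the same space as $\ell_0,\ell_0H_0,\dots,\ell_0H_0^j$.

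**Definition 3.3:** (contacts) A *contact* is a point $z\in\Gamma$ with $\ell_0(z)\in\{u_-,u_+\}$. Its *order* is the least $r\ge1$ with $\ell_r(z)\ne0$. Let $m$ be the supremum of the orders of all contacts, and let $\nu\ge1$ be the rank of the observability matrix of $(F,A)$.

Lemma 3.5 will confirm that $r$ is the order of tangency of $q_t$ with the limit.

**Theorem 3.4:** (unavoidable tangencies) *Contacts exist, and $\nu\le m\le2\nu$.*

*Proof.* Let $Z$ be the unobservable subspace of $(F,A)$, and let $O=\{(\xi,-P\xi):\xi\in Z\}$. Then $O$ has dimension $n-\nu$. It consists of the points of the stable subspace of $H$ at which all $\ell_j$ vanish.

*Upper bound.* The flow $e^{Ht}$ preserves the form $[z,z']=x^Tp'-p^Tx'$, and $[g,\zeta]=\ell_0(\zeta)=0$ for $\zeta\in O$. By (6), for $z\in\Gamma$ and $\zeta\in O$, the function $[z_t,e^{Ht}\zeta]$ is constant. It tends to zero, so it is zero. Thus
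$$\Gamma\subset O':=\{z:[z,O]=0\}=\{(x,p):p+Px\perp Z\}. \tag{7}$$
The space $O'$ is $H$-invariant, contains $O$, and has dimension $n+\nu$. Hence $H$ acts invertibly on the $2\nu$-dimensional space $O'/O$. By the Cayley–Hamilton theorem, $\ell_0$ is a linear combination of $\ell_1,\dots,\ell_{2\nu}$ on $O'$. Since $\ell_0\ne0$ at a contact, its order is at most $2\nu$.

*Lower bound.* We show that $\Phi=(\ell_0,\dots,\ell_{\nu-1})$ maps $\Gamma$ onto $\mathbb R^\nu$. A preimage of $(u_+,0,\dots,0)$ is then a contact of order at least $\nu$. The idea is that, seen from far away, $\Gamma$ is a linear space.

Let $X_s$ be the stable subspace of $A$. Let $\Gamma_\infty$ be the $n$-dimensional space of pairs $(x,p)$ with $x\in X_s$ and
$$p^T\xi=-\int_0^\infty(e^{At}x)^TMe^{At}\xi\,dt\quad\text{for all }\xi\in X_s. \tag{8}$$
Along $\dot z=H_0z$, condition (8) says that $p_t^Te^{At}\xi\to0$. So $\Gamma_\infty$ is $H_0$-invariant.

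On the subspace $\{0\}\times X_s^\perp$ of $\Gamma_\infty$, $H_0$ acts as $-A^T$. On the quotient it acts as $A|_{X_s}$. Hence all eigenvalues of $H_0|_{\Gamma_\infty}$ have nonpositive real parts. On the unobservable subspace of $(\ell_0,H_0|_{\Gamma_\infty})$ we have $H=H_0$. That subspace therefore lies in the stable subspace of $H$, and so in $O$. The observability rank is thus at least $\nu$. As the output is scalar, the first $\nu$ rows of the observability matrix are independent, and so $\Phi(\Gamma_\infty)=\mathbb R^\nu$.

We compare $\Gamma$ with $\Gamma_\infty$ through Minty's parametrization. Since $x^Tp\le0$ on $\Gamma_\infty$, the map $(x,p)\mapsto x-p$ has a linear inverse $\Pi:\mathbb R^n\to\Gamma_\infty$. For $w\in\mathbb R^n$, let $x(w)$ minimize $V(x)+\frac12|x-w|^2$, and put $p(w)=x(w)-w$. Then $z(w)=(x(w),p(w))\in\Gamma$ is continuous in $w$, and $|x(w)|,|p(w)|\le|w|$. We claim that
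$$z(w)=\Pi w+o(|w|)\quad\text{as }|w|\to\infty. \tag{9}$$

It suffices to show that any limit $(\bar x,\bar p)$ of $z(w_i)/|w_i|$, with $|w_i|\to\infty$, lies in $\Gamma_\infty$. Let $x^i_t$ be the optimal trajectory from $x(w_i)$. Since $U$ is bounded, $x^i_t/|w_i|\to e^{At}\bar x$ locally uniformly. By convexity,
$$V(x(w_i))\le-p(w_i)^Tx(w_i)\le|w_i|^2.$$
So the functions $Cx^i_t/|w_i|$ are bounded in $L^2(0,\infty)$, and they converge weakly to $Ce^{At}\bar x$. Observability gives $\bar x\in X_s$. For $\xi\in X_s$, the adjoint equation gives
$$p(w_i)^T\xi=-\int_0^\infty(x^i_t)^TMe^{At}\xi\,dt.$$
Dividing by $|w_i|$ and passing to the limit gives (8), and (9) follows.

Let $\Sigma$ be a linear right inverse of $\Phi\Pi$. The continuous map $v\mapsto\Phi(z(\Sigma v))$ equals $v+o(|v|)$ at infinity. By Brouwer's theorem it is onto $\mathbb R^\nu$. ∎

Saturation limits the differentiability of $q_t$ in time, so the next lemma cannot rely on Taylor's formula.

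**Lemma 3.5:** (time spent near a limit) *Let $(\bar x,\bar p)$ be a contact of order $r$, and let $\bar u=b^T\bar p$. There is $\tau>0$ such that, for $x$ near $\bar x$, the set $E=\{t\in[-\tau,\tau]:|q_t-\bar u|\le\varepsilon\}$ satisfies*
$$|E|\lesssim\varepsilon^{1/r},\qquad\int_E|\dot q_t|\,dt\lesssim\varepsilon.$$
*For $x=\bar x$ and $|t|\le\tau$, one has $|q_t-\bar u|\asymp|t|^r$.*

*Proof.* Put $f_0=q_t-\bar u$ and $f_j=\ell_j(z_t)$ for $j\ge1$. For small $\tau$ and $x$ near $\bar x$, $f_r$ is bounded away from $0$, and $\sigma(q_t)-q_t$ is either $0$ or $-f_0$. By (6), $f=(f_0,\dots,f_{r-1})$ solves
$$\dot f=J_tf+f_re.$$
Here $e$ is the last unit vector, and $J_t$ is bounded, with ones on the superdiagonal and zeros above it.

For small $\tau$, the fundamental matrix of $J_t$ is close to $I$. It factors as $\Lambda\Theta$, with $\Lambda$ lower triangular and $\Theta$ unit upper triangular, both close to $I$ and uniformly Lipschitz in $t$. Then $h=\Lambda^{-1}f$ solves
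$$\dot h=(\Lambda^{-1}J\Lambda-\Lambda^{-1}\dot\Lambda)h+f_r\Lambda^{-1}e.$$
The matrix in parentheses equals $\dot\Theta\Theta^{-1}$, so it is strictly upper triangular. It also vanishes above the superdiagonal, and its superdiagonal entries are $\Lambda_{j+1,j+1}/\Lambda_{jj}$. Setting $h_r=f_r$, we obtain
$$\dot h_j=w_jh_{j+1}\quad(0\le j<r),\qquad f_0=\Lambda_{00}h_0,$$
with continuous $w_j\in[\frac12,2]$.

By Rolle's theorem, each $h_j$ has at most $r$ zeros. So for $j<r$, $h_j$ has at most $r+1$ intervals of monotonicity, and $\int_{|h_j|\le\varepsilon}|\dot h_j|\,dt\lesssim\varepsilon$. Since $|\dot f_0|\lesssim|\dot h_0|+|h_0|$, the integral estimate follows. Moreover, for any $\eta>0$,
$$|\{|h_j|\le\varepsilon\}|\lesssim|\{|h_{j+1}|\le\eta\}|+\varepsilon/\eta.$$
For $j=r-1$ the left side is $O(\varepsilon)$. Downward induction, with $\eta=\varepsilon^{1-1/(r-j)}$, bounds it by $O(\varepsilon^{1/(r-j)})$ for every $j$.

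Finally, if $x=\bar x$, then $h$ vanishes at $t=0$, and $r$ integrations give $|h_0|\asymp|t|^r$. ∎

For a compact $K\subset D$, with $T$ as in Section II, put
$$E_\varepsilon(x)=\{t\in[0,T]:\operatorname{dist}(q_t(x),\partial U)\le\varepsilon\}.$$
Cover the compact set of $(x,t)\in K\times[0,T]$ with $q_t(x)\in\partial U$ by finitely many neighborhoods from Lemma 3.5. This gives, uniformly in $x\in K$,
$$|E_\varepsilon(x)|\lesssim\varepsilon^{1/m},\qquad\int_{E_\varepsilon(x)}|\dot q_t|\,dt\lesssim\varepsilon. \tag{10}$$

**Theorem 3.6:** (exact Hölder exponent) *The Hessian $\nabla^2V$ is locally Hölder continuous on $D$ with exponent $1/m$, and there is $x^*\in D$ with*
$$\limsup_{x\to x^*}\frac{|\nabla^2V(x)-\nabla^2V(x^*)|}{|x-x^*|^{1/m}}>0.$$
*The same holds for $W$ on $\mathbb R^n$.*

*Proof.* For $x,x'\in K$ and $t\in[0,T]$, we have $|q_t(x')-q_t(x)|\le c_1|x'-x|$. So $G_t(x')=G_t(x)$ outside $E_{c_1|x'-x|}(x)$. Identity (5) with $\tau=T$ gives
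$$|S(x')-S(x)|\lesssim|E_{c_1|x'-x|}(x)|. \tag{11}$$
Hölder continuity now follows from (10).

For the converse, take any contact $(\bar x,\bar p)$, with limit $\bar u$. The derivative of $q_t(x)$ in the direction $b$ is continuous in $(t,x)$, and at $(0,\bar x)$ it equals $-b^TS(\bar x)b<0$. Hence there are $\tau,c>0$ such that, for $t\in[0,\tau]$, $x$ near $\bar x$, and small $\varepsilon$,
$$q_t(x+\varepsilon b)\le q_t(x)-c\varepsilon,\qquad q_t(x-\varepsilon b)\ge q_t(x)+c\varepsilon,$$
and all these values stay away from the other limit.

Neither of the two functions $G_t(x)-G_t(x\pm\varepsilon b)$ changes sign on $[0,\tau]$. For almost every $t$ with $|q_t(x)-\bar u|<c\varepsilon$, one of them is nonzero. Take traces in (5), noting that $|\Psi_t^TS_tb|$ is bounded below. This gives
$$\mu_\varepsilon(x):=|\{t\in[0,\tau]:|q_t(x)-\bar u|<c\varepsilon\}|\lesssim\sum_\pm\sum_{t\in\{0,\tau\}}|S_t(x\pm\varepsilon b)-S_t(x)|. \tag{12}$$

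If the contact has order $m$, then $\mu_\varepsilon(\bar x)\gtrsim\varepsilon^{1/m}$ by Lemma 3.5. If the upper limit in the statement vanished at both $\bar x$ and $\bar x_\tau$, the right side of (12) would be $o(\varepsilon^{1/m})$. So one of these points serves as $x^*$. The claim for $W$ follows from Theorem 3.2. ∎

Call a continuous map *piecewise $C^2$* if it is locally a selection of finitely many $C^2$ maps, and define *piecewise polynomial* likewise. The following settles, for a bounded single input, the question in [7], Example 3.7.

**Corollary 3.7:** (piecewise structure) *The gradient $\nabla V$ is piecewise $C^2$ if and only if $\nu=1$. It is piecewise polynomial if and only if $FA=0$, and then it is piecewise quadratic.*

*Proof.* Suppose that, near $x^*$, $\nabla V$ is a selection of $C^2$ maps $f_i$. The interiors of the closed sets $\{\nabla V=f_i\}$ have dense union. By continuity, $S$ is a selection of the Jacobians of the $f_i$. A continuous selection of finitely many Lipschitz maps on a ball is Lipschitz ([14], Proposition 4.1.2). So $m=1$, and $\nu=1$ by Theorem 3.4.

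Conversely, let $\nu=1$, so that $FA=aF$ for a scalar $a$. Put $\eta=Fx$ and $\beta=b^TPb$. Then $\dot\eta=a\eta-\beta u$, and $a<\beta$ because $A+bF$ is Hurwitz. By (7) and $S\ge P$, we have $V(x)=\frac12x^TPx+v(\eta)$ with $v$ convex.

For $\eta\in U$ the unconstrained optimal control is admissible, so $v(\eta)=0$. Since $q=\eta+\beta v'(\eta)$, the control equals $u_\pm$ when $\eta$ lies beyond $u_\pm$. Completing the square gives $\frac d{dt}v(\eta_t)=-\frac12(\eta_t-u_t)^2$ along optimal trajectories. Therefore
$$v'(\eta)=\frac{(\eta-u_\pm)^2}{2(\beta u_\pm-a\eta)}\quad\text{for $\eta\in FD$ beyond }u_\pm.$$
The denominator is nonzero at $u_\pm$. So the pieces are analytic, and they are polynomial exactly when $a=0$. ∎

We now give a test for $m=n$. By controllability, the recursion
$$b^TL=0,\qquad(A^{j+1}b)^TL=-(A^jb)^T(LA+M),\quad0\le j\le n-2,$$
defines a unique $n\times n$ matrix $L$.

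**Theorem 3.8:** (exponent $1/n$) *Suppose that*
$$L+L^T<2P. \tag{13}$$
*Then $m=\nu=n$. Condition (13) is open in the data. It holds for all weights if $CA^jb=0$ for $0\le j\le n-2$. It also holds if $-A$ is Hurwitz and $Q$ is small enough.*

*Proof.* By induction, $\ell_0H_0^jz=(-1)^j(A^jb)^T(p+Lx)$ for $j<n$. Thus the map
$$\Xi(x)=(\ell_0,\dots,\ell_{n-1})(x,-\nabla V(x))$$
is an invertible matrix times $Lx-\nabla V(x)$. By (13) and $S\ge P$, its derivative is everywhere invertible. At $0$ this derivative is the observability matrix of $(F,A+bF)$, so $\nu=n$.

At a contact of order greater than $n$, (6) gives $\frac d{dt}\Xi(x_t)=0$. Then $\dot x=0$ and $\dot p=-S\dot x=0$. This is impossible, since the origin is the only equilibrium. Hence $m\le n$, and Theorem 3.4 gives equality.

Both $L$ and $P$ depend continuously on the data. If $CA^jb=0$ for $j\le n-2$, then $L=0$. If $-A$ is Hurwitz, then $P$ dominates the positive definite matrix of the minimum energy needed to steer to $0$, while $L$ is linear in $Q$. ∎

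The Hölder exponent thus deteriorates with the dimension. Integrability of the third derivatives does not.

**Theorem 3.9:** (third derivatives) *Let $n\ge2$, and suppose that (13) holds or that $Cb=0$. Then, for $s\ge1$, $V$ has weak third derivatives in $L^s_{\rm loc}(D)$ if and only if $s<2$.*

*Proof.* The map $x\mapsto(q_0,\dot q_0)$ is a $C^1$ submersion. Under (13) this was just shown. If $Cb=0$, the map equals $(b^Tp,-(Ab)^Tp)$, and $x\mapsto p$ is a diffeomorphism. In both cases, its derivative at $0$ shows that $\nu\ge2$.

Let $1<s<2$ and let $K\subset D$ be compact. For dyadic $\delta$, put
$$\lambda_\delta(x)=|\{t\in E_\varepsilon(x):\delta<|\dot q_t|\le2\delta\}|.$$
By (10), $\lambda_\delta\lesssim\varepsilon/\delta$. The maps $x\mapsto x_t$, $t\in[0,T]$, are diffeomorphisms with Jacobians bounded above and below on $K$. So the submersion property gives $\int_K\lambda_\delta\,dx\lesssim\varepsilon\delta$. It also shows that $\dot q_t=0$ only on a null set of $(x,t)$. Hence
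$$\|\lambda_\delta\|_{L^s(K)}\lesssim\varepsilon\,\delta^{2/s-1}.$$
Summing over $\delta\le\sup|\dot q|$ shows that $x\mapsto|E_\varepsilon(x)|$ has $L^s(K)$ norm $O(\varepsilon)$. By (11), the difference quotients of $S$ are locally bounded in $L^s$. This proves sufficiency, also for $s=1$.

Suppose now that $S$ has weak derivatives in $L^2_{\rm loc}$. Take a contact $(\bar x,\bar p)$ of order at least $2$, which exists by Theorem 3.4, and a small ball $K$ about $\bar x$. The map $x\mapsto S(x_\tau)$ also has weak derivatives in $L^2_{\rm loc}$, so (12) gives $\int_K\mu_\varepsilon^2\,dx\lesssim\varepsilon^2$.

On the other hand, $\dot q_t$ is Lipschitz in $t$. So if $t\le\tau/2$, $|q_t-\bar u|<c\varepsilon/2$, and $|\dot q_t|\ge\sqrt\varepsilon$, then $\mu_\varepsilon(x)\gtrsim\varepsilon/|\dot q_t|$. For all small $t$, the image of $K$ under $x\mapsto x_t$ contains a fixed neighborhood of $\bar x$, on which $(q,\dot q)$ can be used as two of the coordinates. Therefore, for some $\delta_0>0$,
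$$\int_K\mu_\varepsilon^2\,dx=\int_0^\tau\!\!\int_K\mathbf 1_{\{|q_t-\bar u|<c\varepsilon\}}\,\mu_\varepsilon\,dx\,dt\gtrsim\varepsilon\int_{\sqrt\varepsilon}^{\delta_0}\frac\varepsilon\delta\,d\delta\asymp\varepsilon^2\log\frac1\varepsilon.$$
This is a contradiction. ∎

## IV. CONSEQUENCES FOR THE ALGORITHM

The lookup table of [7] stores pairs $(x^i,p^i)$ found by integrating (3) backwards from the boundary of $N$. The control at $x$ is taken from the nearest stored state. If that state is within distance $h$, the error is $O(h)$ on compact subsets of $D$.

Theorem 3.2 allows a refinement that needs no optimization:

(1) Integrate (4) backwards along with (3), starting from $S=P$, and store the triples $(x^i,p^i,S^i)$.

(2) At $x$, apply $\sigma\big(b^Tp^i-b^TS^i(x-x^i)\big)$, where $x^i$ is the nearest stored state.

By Theorem 3.6, with exact integration, the error in both the gradient and the control is $O(h^{1+1/m})$ on compact subsets of $D$. No switching surfaces need to be located. For the gradient, no larger exponent holds locally uniformly in $x$ and $x^i$, since a uniform Taylor remainder $O(h^{1+\alpha})$ would make $S$ Hölder continuous with exponent $\alpha$.

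## V. EXAMPLES

### A. Double Integrator

For $\ddot y=u$ and $U=[-1,1]$, Theorem 3.8 gives $m=2$ for all weights. The singularity can be located explicitly. Take $Q=R=1$, so that $F=-[\,1\ \ \sqrt2\,]$, and let $\bar x=(1,-\sqrt2)$. Then
$$q_t(\bar x)=e^{-t/\sqrt2}\big(\cos(t/\sqrt2)+\sin(t/\sqrt2)\big)=1-t^2/2+O(t^3),$$
and $|q_t(\bar x)|<1$ for $t>0$.

Since the flow is $C^1$, $q_t((1+\varepsilon)\bar x)=(1+\varepsilon)q_t(\bar x)+o(\varepsilon)$ uniformly on $[0,T]$. For $\varepsilon>0$, the control therefore saturates near $t=0$ for a time $\sqrt{2\varepsilon}+o(\sqrt\varepsilon)$. By (5),
$$\nabla^2V((1+\varepsilon)\bar x)=P+\sqrt{2\varepsilon}\,F^TF+o(\sqrt\varepsilon).$$
For small $\varepsilon\le0$, the Hessian equals $P$.

### B. Unstable System

The second example of [7] has $A=\begin{bmatrix}1&1\\-1&0\end{bmatrix}$, $b=(1,0)$, $M=I$, and $R=1$. Here
$$P=\begin{bmatrix}1+2^{3/4}&1-\sqrt2\\1-\sqrt2&1+2^{5/4}\end{bmatrix},\qquad L=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$
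Condition (13) holds by diagonal dominance, so the exact exponent is again $1/2$.

### C. A Plant with $m>n$

Let $(A_1,b_1,C_1)$ be a controllable and observable system with scalar input and output and characteristic polynomial
$$d(\lambda)=\big((\lambda+\log\omega)^2+\omega^2\big)^4.$$
Consider the problem with nine states $x=(\eta,\xi)$ given by
$$\dot\eta=u,\quad\dot\xi=A_1\xi+\varepsilon b_1u,\quad y=\eta+C_1\xi,\quad Q=R=1,\quad U=[-\kappa,1].$$
It satisfies Assumption 2.1 for $\varepsilon>0$. *For large $\omega$, and then small $\varepsilon>0$, there is $\kappa\in(1,3)$ for which $m\ge10$.*

*Step 1: the limit $\varepsilon=0$.* Let $\psi_t$ be the sum of the residues of $d(0)e^{\lambda t}/(\lambda^3d(\lambda))$ at the zeros of $d$. Then $1+\ddot\psi_t$ is the step response of $d(0)/d$, so it is $O(t^8)$. Choose $x^*=(\eta^*,\xi^*)$ with $y=0$ and $C_1A_1e^{A_1t}\xi^*=\ddot\psi_t$. For $\varepsilon=0$, any solution of (3) with $x_0=x^*$ satisfies
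$$\ddot q=\sigma(q)+\ddot\psi,\qquad\dot q_0=0. \tag{14}$$
Evaluating the residues shows that, as $\omega\to\infty$, we have $\psi_0,\dot\psi_0\to0$ and
$$\psi_t=a_\omega\,\omega^{1-t}\big(t^3\cos(\omega t+\phi_\omega)+O((1+t^2)/\omega)\big),\qquad a_\omega\to1/48.$$

Let $q^*$ solve (14) with $q^*_0=1$. Put $\zeta=q^*-\psi$, so that $\ddot\zeta=\sigma(\zeta+\psi)$ is bounded. On $(0,1)$, the large and fast oscillation of $\psi$ makes $\ddot\zeta$ converge weakly to $(1-\kappa)/2$. For $t>1$, $\psi_t\to0$. Hence $\zeta$ converges in $C^1[0,2]$ to the function with initial data $(1,0)$ that solves $\ddot\zeta=(1-\kappa)/2$ on $(0,1)$ and $\ddot\zeta=\sigma(\zeta)$ on $(1,2)$.

The limit of $(\zeta_2,\dot\zeta_2)$ is $(\frac32,1)$ for $\kappa=1$. For $\kappa=3$ it is
$$(\tfrac12\cosh1-\sinh1,\ \tfrac12\sinh1-\cosh1),$$
with both entries negative. Also $\sup_{t\ge2}|\psi_t|\to0$. So we can fix $\omega$ such that $\zeta$ moves monotonically away from $0$ for $t\ge2$. There, $q^*$ stays above a positive constant if $\kappa=1$, and below a negative constant if $\kappa=3$.

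Since $\sigma$ is nondecreasing, solutions of (14) are ordered by $q_0$. Therefore any solution with $\sigma(q)\in L^2(0,\infty)$ has $q_0<1$ if $\kappa=1$, and $q_0>1$ if $\kappa=3$.

*Step 2: perturbation.* Steering $\eta$ to $0$ with $|u|=1$ and then using $u=0$ bounds $V$ on bounded sets, uniformly in $\varepsilon\in(0,1]$ and $\kappa\in[1,3]$. By convexity, $\nabla V$ is likewise bounded. For fixed $\varepsilon$, $V$ is finite and jointly convex in $(x,\kappa)$ for $\kappa>0$. Hence $V$ and $\nabla_xV$ are jointly continuous ([13], Theorem 25.7).

If $\varepsilon\to0$ and $x\to x^*$, a subsequence of the functions $q_t(x)$ converges locally uniformly to a solution of (14). By Fatou's lemma, this solution has $\sigma(q)\in L^2$. Thus, on a small closed ball $K$ about $x^*$ and for small $\varepsilon$, we have $q_0<1$ when $\kappa=1$ and $q_0>1$ when $\kappa=3$.

At a point with $q=1$, the conditions $\ell_1(z)=\dots=\ell_9(z)=0$ say that the first nine derivatives of $q$ along $\dot z=H_0z+g$ vanish. For $\varepsilon=0$, these derivatives are $y,\dot y,\dots,y^{(8)}$ under $u\equiv1$. They vanish at $x^*$, and by observability they form an invertible affine function of $x$. So the conditions can be written as $x=x^*+\varepsilon r_\varepsilon(x,p)$, where $r_\varepsilon$ is affine with bounded coefficients.

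For small $\varepsilon$, the continuous map
$$(x,\kappa)\mapsto\Big(x^*+\varepsilon r_\varepsilon(x,-\nabla V(x)),\ \operatorname{proj}_{[1,3]}(\kappa+1-q_0)\Big)$$
sends $K\times[1,3]$ into itself, and so has a fixed point. The inequalities for $q_0$ exclude $\kappa=1$ and $\kappa=3$. Hence $q_0=1$ at the fixed point, which gives a contact of order at least $10$.

### D. Two Inputs

Some exclusion of data is necessary in the polyhedral case of Theorem 3.2. Consider the controllable and observable system
$$\dot\xi=u,\quad\dot\eta=-\eta+u,\quad\dot\zeta=\eta-v,\quad y=(\xi,\eta-\zeta),$$
with $(u,v)\in[-1,1]^2$ and $Q=R=I$. Since
$$(\eta-\zeta)^2+v^2=\eta^2+(v-\zeta)^2-\tfrac d{dt}\zeta^2,$$
any finite cost equals
$$\tfrac12\zeta_0^2+J(u)+\tfrac12\int_0^\infty(v-\zeta)^2dt,\qquad J(u)=\tfrac12\int_0^\infty\xi^2+\eta^2+u^2\,dt.$$

Let $V_1$, $\rho$, and $q_t$ refer to the single input problem of minimizing $J$, started from $(\xi,\eta)=(-a,1)$. As $|\eta_t|\le1$, the adjoint equation gives $|\partial_\eta V_1(-a,1)|\le1$. As $V_1(-a,1)\ge a^3/6$, convexity gives $-\partial_\xi V_1(-a,1)\to\infty$ when $a\to\infty$. So we can fix $a$ and $\tau>0$ with $q_t\ge2$ on $[0,\tau]$. By convexity and the adjoint equation,
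$$J(u)-V_1(-a,1)\ge\int_0^\infty\tfrac12u^2-qu+\rho(q)\,dt\ge\int_0^\tau(1-u)\,dt.$$

Put $f(\varepsilon)=V(-a,1,1+\varepsilon)-\frac12(1+\varepsilon)^2-V_1(-a,1)$. For $-2\le\varepsilon\le0$, the feedback $v=\zeta$ is admissible, so $f(\varepsilon)=0$.

For $\varepsilon>0$, note that $\dot\zeta\ge\eta-1$ and $\int_0^t(1-\eta)\le\int_0^t(1-u)$. So either $\int_0^\tau(1-u)\ge\varepsilon/2$, or $\zeta\ge1+\varepsilon/2$ on $[0,\tau]$. Hence $f(\varepsilon)\ge\min\{\varepsilon/2,\ \tau\varepsilon^2/8\}$, and $V$ is not twice differentiable at $(-a,1,1)$.

## REFERENCES

[1] A. Bemporad, M. Morari, V. Dua, and E.N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38:3–20, 2002.

[2] P. Cannarsa, H. Frankowska, and T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM J. Control Optim.*, 53:3642–3672, 2015.

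[3] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[4] M. di Bernardo, C.J. Budd, and A.R. Champneys. Normal form maps for grazing bifurcations in $n$-dimensional piecewise-smooth dynamical systems. *Physica D*, 160:222–254, 2001.

[5] A.L. Dontchev, M.I. Krastanov, and V.M. Veliov. On the existence of Lipschitz continuous optimal feedback control. *Vietnam J. Math.*, 47:579–597, 2019.

[6] R. Goebel. Convex optimal control problems with smooth Hamiltonians. *SIAM J. Control Optim.*, 43:1787–1811, 2005.

[7] R. Goebel and M. Subbotin. Continuous time constrained linear quadratic regulator – convex duality approach. In *Proc. American Control Conference, Portland*, 2005.

[8] K.A. Khan and P.I. Barton. Generalized derivatives for solutions of parametric ordinary differential equations with non-differentiable right-hand sides. *J. Optim. Theory Appl.*, 163:355–386, 2014.

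[9] L. Lamakani and E.N. Pistikopoulos. On exact critical-region boundaries in continuous-time multiparametric optimal control problems. arXiv:2610.32043, 2026.

[10] K. Malanowski. Bouligand differentiability of solutions to parametric optimal control problems. *Numer. Funct. Anal. Optim.*, 22:973–990, 2001.

[11] K. Malanowski and H. Maurer. Sensitivity analysis for parametric control problems with control-state constraints. *Comput. Optim. Appl.*, 5:253–283, 1996.

[12] H. Maurer and H.J. Pesch. Solution differentiability for parametric nonlinear control problems with control-state constraints. *J. Optim. Theory Appl.*, 86:285–309, 1995.

[13] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[15] W. Weng, Y. Chitour, and P. Mason. Finite-time stabilization of linear systems via optimal control. arXiv:2607.22191, 2026.
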